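# A Short Proof of Two Consensus Theorems for Multi-Agent Systems with Switching Topologies

Claude

*Autonomous unpublished manuscript*

## Abstract

Thunberg and Hu gave two Lyapunov-type criteria for consensus of agents in $\mathbb R^m$. One uses a maximum over agents and uniform strong connectivity, the other a maximum over pairs and uniform quasi-strong connectivity. We derive both from one elementary estimate: the total time that a solution spends outside a given neighborhood of the consensus set is uniformly bounded. The setting is that of the original proofs: finitely many modes, dwell times bounded above and below, right-hand sides that are Lipschitz in the neighbors' states, and initial states from which no switching leads out of a compact set. The second theorem also asserts that its connectivity condition is necessary. We prove this under a condition on the initial states that the original proof uses tacitly, and show that it can fail otherwise.

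*Key words:* Consensus, nonlinear systems, switched systems, multi-agent systems.

## 1 Introduction

A basic question about a network of agents is whether local interactions bring all the states together, even though the links change over time. For linear dynamics, the answer is governed by the connectivity of the union of the interaction graphs over time windows [1,2]. The same is true for nonlinear dynamics in which each agent moves into the convex hull of its neighbors [3,4,5]. In discrete time, this convexity requirement is relaxed in [6,7]. More recent approaches use invariance principles [8], compactification [9] or the Hilbert metric [10], under hypotheses different from those considered here.

Thunberg and Hu [11] replaced convexity in continuous time by conditions on a Lyapunov-like function; see also the journal version with Gonçalves [12]. The function is a maximum of terms, each depending on one agent or on one pair of agents. It never increases, and a maximal term decreases strictly unless its agents are at rest and agree with their neighbors. With one-agent terms and uniform strong connectivity, the consensus set is quasi-uniformly attractive. With pair terms and uniform quasi-strong connectivity, it is uniformly asymptotically stable. Both results concern finitely many modes that are Lipschitz in the neighbors' states, dwell times bounded above and below, and initial states from which the system stays in a compact set under all switching signals.

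In this work we prove the two theorems together. Suppose that the maximum has not dropped by the end of a switching interval, and let the current mode run a little longer. A maximal term then has an interior maximum in time, so its derivative vanishes. It follows that the agents located at a maximizing position have no outside neighbors, and have been there throughout the interval. These clusters can only grow as we go back in time, and connectivity makes them grow until they contain every agent. Hence, away from consensus, the maximum drops within a fixed number of switches. Compactness and a telescoping sum finish the proof.

Three ingredients come from earlier work. Uniqueness of solutions for a group without outside neighbors, and minimization over a compact set of switching times, are both used in [11]. The backward counting is the argument by which Charron-Bost, Függer and Nowak [13, Lemma 6] show that any two nodes have a common in-neighbor in a product of $n-1$ rooted graphs.

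Our contribution is to apply this counting to clusters of coinciding agents, through the interior maximum, and to obtain all the convergence statements from one sum. The following parts of the proof in [11] are then no longer needed:

- the case analysis showing that no agent returns to the maximal level, and its repetition for pairs;
- the enlargement of the family of modes, and the verification that perturbed switching signals remain uniformly connected;
- the semicontinuous decrement functions and the two lemmas on positive limit sets;
- the formula for the Dini derivative of a maximum, the comparison functions, and the invariance of the set of initial states.

Besides calculus and compactness, we use only Grönwall's inequality and the existence, uniqueness and continuous dependence of solutions of Lipschitz differential equations [14, Chapter 3]. Our comparisons and statement numbers refer to the arXiv version [11].

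The second theorem of [11] also states that uniform quasi-strong connectivity is necessary. As printed, this is false, because there may be too few admissible initial states. We give a counterexample, and prove necessity whenever the two-valued initial states used in the original proof are admissible.

## 2 Preliminaries

### 2.1 Dynamics

The agents form the set $\mathcal V=\{1,\dots,n\}$, and the state is $x=(x_1,\dots,x_n)\in\mathbb R^{mn}$. We are given a compact set $\mathcal D\subset\mathbb R^{mn}$ and a finite family $\mathcal F$ of functions
$$f_k(s,x)=\big(f_{k,1}(s,x),\dots,f_{k,n}(s,x)\big),$$
whose indices $k$ are called *modes*. On an open set containing $\mathcal D$, each $f_k$ is continuous in $s$ and has a Lipschitz constant in $x$ that does not depend on $s$.

A *switching signal* $\sigma$ consists of times $\{\tau_l\}_{l\in\mathbb Z}$ and a mode $\sigma(t)$ that is constant on each *switching interval* $[\tau_l,\tau_{l+1})$. Consecutive modes may be equal. We write $\sigma\in\mathcal S_D$ if $\tau_{l+1}-\tau_l\ge\tau_D$ for some $\tau_D>0$ and all $l$. We write $\sigma\in\mathcal S_{D,U}$ if, in addition, $\tau_{l+1}-\tau_l\le\tau_U$ for some $\tau_U$ and all $l$. Both constants may depend on $\sigma$. The system is
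$$\dot x=f_{\sigma(t)}(t-\tau_l,x),\qquad t\in[\tau_l,\tau_{l+1}),\qquad x(t_0)=x_0. \tag{1}$$

### 2.2 Connectivity

Each mode $k$ has a directed graph $\mathcal G_k$ on $\mathcal V$. The neighbor set $\mathcal N_i^k$ consists of $i$ and all $j$ such that $(j,i)$ is an edge.

**Definition 1.** A *root* of a graph is a node from which every node can be reached along a directed path. The graph is *quasi-strongly connected* if it has a root, and *strongly connected* if every node is a root. A set of nodes is *autonomous* if it contains all neighbors of its members.

By following paths backward, we see that **a nonempty autonomous set contains every root**. Also, a set that is autonomous in several graphs is autonomous in their union.

**Definition 2.** We call $\mathcal G_{\sigma(t)}$ *uniformly (quasi-)strongly connected* if, for some $T^\sigma>0$, the graphs occurring in any window $[t,t+T^\sigma)$ have a (quasi-)strongly connected union.

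### 2.3 Some special functions and sets

**Definition 3.** The function $M$ has one of the following forms, where $V$ and $W$ are continuously differentiable.

- *Case I:* $M(x)=\max_i V(x_i)$.
- *Case II:* $M(x)=\max_{i,j}W(x_i,x_j)$, where $W\ge0$, and $W(p,q)=0$ exactly when $p=q$.

The expressions $V(x_i)$, respectively $W(x_i,x_j)$, are the *terms* of $M$. The *agents of the term* are $i$, respectively $i$ and $j$. A term is *active* at $x$ if its value is $M(x)$.

The consensus set and the distance to it are
$$\mathcal A=\{x:x_1=\dots=x_n\},\qquad d(x)=\operatorname{dist}(x,\mathcal A).$$
Let $\mathcal D^*$ be the set of $x_0$ such that, for every $t_0$ and every $\sigma\in\mathcal S_D$, the solution of (1) stays in $\mathcal D$ for all $t\ge t_0$. This is the set $\mathcal D^*(\infty)$ of [11].

### 2.4 Stability

**Definition 4.** Fix $\sigma$, and consider the solutions of (1) with $t_0\in\mathbb R$ and $x_0\in\mathcal D^*$. Relative to $\mathcal D^*$, the set $\mathcal A$ is

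1. *globally quasi-uniformly attractive* if $d(x(t))\to0$ for every such solution, and for each $\eta>0$ there is $T$ such that every such solution has $d(x(t))<\eta$ for some $t\in[t_0,t_0+T]$;
2. *globally uniformly asymptotically stable* if for each $\epsilon>0$ there are $\eta,T>0$ such that every such solution has $d(x(t))<\epsilon$ for all $t\ge t_0+T$, and for all $t\ge t_0$ when $d(x_0)\le\eta$.

Two assumptions link the dynamics to the graphs and to $M$.

**Assumption 5.** The right-hand side of each agent is a Lipschitz function of its neighbors' states only. That is, there is $L$ such that for all $k,i,s$ and all $x,y\in\mathcal D$,
$$\|f_{k,i}(s,x)-f_{k,i}(s,y)\|\le L\max_{j\in\mathcal N_i^k}\|x_j-y_j\|. \tag{2}$$

**Assumption 6.** For every $\sigma\in\mathcal S_D$, every solution of (1) that lies in $\mathcal D$ on an interval $[t_0,t_1)$, and every $t$ in that interval, the following hold.

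1. The upper right Dini derivative satisfies $D^+M(x(t))\le0$.
2. If a term is active at $x(t)$ and its right derivative along the solution is not negative at $t$, then each agent $i$ of the term satisfies
$$x_j(t)=x_i(t)\ \text{ for all } j\in\mathcal N_i^{\sigma(t)},\qquad f_{\sigma(t),i}(s,x(t))=0\ \text{ for all } s.$$

Since $M(x(t))$ is continuous, condition 1 says that it is nonincreasing.

**Remark 7.** Together with Definition 3, Assumption 6 is Assumption 18 (2,3) of [11] in Case I and Assumption 19 (1,2,3) in Case II. We have written condition (3) of those assumptions in contrapositive form. Their condition 19 (4) is not needed.

Assumption 5 is Assumption 17 of [11], read as in the proofs there, which treat an autonomous set of agents as a Lipschitz system in its own right. The wording in [11] says only that, on $\mathcal D$, the function $f_{k,i}$ does not depend on non-neighbors. This implies (2) when $\mathcal D$ is a product of subsets of $\mathbb R^m$: compare $x$ with the point that agrees with $y$ on $\mathcal N_i^k$ and with $x$ elsewhere. The same comparison works for any compact $\mathcal D$ if the independence holds on a neighborhood of $\mathcal D$, because (2) needs checking only when the maximum on its right is small. We use (2) only to obtain uniqueness for autonomous sets (Lemma 13), on which [11] relies as well.

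## 3 Main results

The first theorem is the estimate from which both consensus theorems follow.

**Theorem 8.** *Let Assumptions 5 and 6 hold and let $\sigma\in\mathcal S_{D,U}$. Suppose $\mathcal G_{\sigma(t)}$ is uniformly strongly connected in Case I, or uniformly quasi-strongly connected in Case II. Then for every $\eta>0$ there is an integer $J(\eta)$ such that, for all $t_0$ and all $x_0\in\mathcal D^*$, the set*
$$\{t\ge t_0: d(x(t))\ge\eta\}$$
*meets at most $J(\eta)$ switching intervals. In particular, its measure is at most $J(\eta)\tau_U$.*

**Theorem 9** ([11, Theorem 21]). *In Case I, let Assumptions 5 and 6 hold and let $\sigma\in\mathcal S_{D,U}$. If $\mathcal G_{\sigma(t)}$ is uniformly strongly connected, then $\mathcal A$ is globally quasi-uniformly attractive relative to $\mathcal D^*$.*

**Theorem 10** ([11, Theorem 22], with the converse corrected). *In Case II, let Assumptions 5 and 6 hold and let $\sigma\in\mathcal S_{D,U}$. If $\mathcal G_{\sigma(t)}$ is uniformly quasi-strongly connected, then $\mathcal A$ is globally uniformly asymptotically stable relative to $\mathcal D^*$. The converse holds provided that*
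$$\{p,q\}^n\subset\mathcal D^*\quad\text{for some distinct } p,q\in\mathbb R^m. \tag{3}$$

**Remark 11.** Condition (3) is not in the statement in [11]. The proof there, however, places the agents at two distinct points and takes the resulting state to lie in $\mathcal D^*$. Section 4.2 shows that (3) cannot simply be omitted.

The condition holds if $0$ is interior to $\mathcal D$ and $\max_iV(x_i)$ is nonincreasing along all solutions in $\mathcal D$, for some continuous positive definite $V$. Indeed, take any $\epsilon>0$ such that $\mathcal D$ contains all $x$ with $\max_i\|x_i\|\le\epsilon$. A solution starting close enough to $0$ keeps $\max_iV(x_i)<\min_{\|p\|=\epsilon}V(p)$, so no agent reaches the sphere of radius $\epsilon$. Thus $\mathcal D^*$ contains a neighborhood of $0$. This is the classical argument behind [11, Theorem 20].

For time-invariant modes, the upper bound on the dwell time can be dropped, as in [11, Corollaries 26 and 27].

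**Corollary 12.** *If the functions in $\mathcal F$ do not depend on $s$, then Theorems 9 and 10 hold with $\mathcal S_D$ in place of $\mathcal S_{D,U}$.*

## 4 Examples and interpretations

The following two examples mark the limits of the theorems. The proofs do not depend on them.

### 4.1 Attraction without stability

Let $m=n=2$, identify $\mathbb R^2$ with $\mathbb C$, and take $\mathcal D=\{x:|x_1|,|x_2|\le1\}$ and $V(p)=|p|^2$. Consider a single mode with the complete graph:
$$\dot x_1=|x_1-x_2|(-1+\mathrm i)\,x_1,\qquad \dot x_2=|x_1-x_2|(-1-\mathrm i)\,x_2.$$
Here $\frac{d}{dt}|x_j|^2=-2|x_1-x_2|\,|x_j|^2$. Hence the hypotheses of Theorem 9 hold, and $\mathcal D^*=\mathcal D$.

The system has the solutions
$$x_1=\overline{x_2}=e^{(-1+\mathrm i)u},\qquad \dot u=2e^{-u}\sin u,\qquad 0<u<\pi .$$
If $u(t_0)$ is small, the solution starts close to $\mathcal A$. It later reaches $u=\pi/2$, where $|x_1-x_2|=2e^{-\pi/2}$. Since $\dot u\le2u$, the time this takes tends to infinity as $u(t_0)\to0$. So in Case I the set $\mathcal A$ can be unstable, and the excursions whose duration is bounded by Theorem 8 can occur arbitrarily late.

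### 4.2 Stability without connectivity

Let $m=1$, $n=3$, $\mathcal D=[-1,1]^3$ and $W(p,q)=(p-q)^2$. Let $\bar x$ be the mean of the three states and put $\rho=\sum_j(x_j-\bar x)^2$. Mode 1 has the complete graph and dynamics
$$\dot x_i=(x_2-x_1)+\rho\,(\bar x-x_i),\qquad i=1,2,3.$$
Mode 2 has only the edge $(1,3)$, apart from loops, and dynamics
$$\dot x_1=\dot x_2=0,\qquad \dot x_3=x_1-x_3.$$

Both right-hand sides vanish on $\mathcal A$. Off $\mathcal A$, every active term has a negative derivative in mode 1. In mode 2, an active term has a negative derivative if it contains agent 3 and $x_3\ne x_1$. Otherwise its agents are at rest and agree with their neighbors. Thus Assumptions 5 and 6 hold, and so does condition 19 (4) of [11], which allows a negative derivative of an active term only when one of its agents differs from a neighbor.

In mode 1 we have $\dot\rho=-2\rho^2$, and after time $t$ each difference $x_i-x_j$ has been multiplied by $(1+2\rho(0)t)^{-1/2}$. This factor is not integrable on $[0,\infty)$, and $\dot{\bar x}=x_2-x_1$. So the solution leaves $\mathcal D$ unless $x_1=x_2$. If $x_1=x_2$, both modes preserve this equality and keep the agents in their initial convex hull. Therefore
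$$\mathcal D^*=\{x\in\mathcal D:x_1=x_2\}.$$

Now take $\tau_l=l$ and $\sigma\equiv2$. Then $x_3-x_1$ decays like $e^{-(t-t_0)}$, so $\mathcal A$ is globally uniformly asymptotically stable relative to $\mathcal D^*$. Yet $\mathcal G_2$ has no root, since $\{1\}$ and $\{2\}$ are both autonomous.

## 5 Proofs

Assumptions 5 and 6 are in force throughout. We prove three lemmas and then the theorems.

**Lemma 13.** *Let $C$ be autonomous in $\mathcal G_k$, and let $z\in\mathcal D$ satisfy $f_{k,j}(s,z)=0$ for all $j\in C$ and all $s$. Let $x$ solve $\dot x=f_k(s,x)$ in $\mathcal D$ on an interval. If $x_j=z_j$ for all $j\in C$ at one time $s_0$, then this holds on the whole interval.*

*Proof.* Put $e(s)=\max_{j\in C}\|x_j(s)-z_j\|$. By (2), $\|\dot x_j\|\le Le$ for $j\in C$. Hence $e(s)\le L\,\big|\int_{s_0}^se(r)\,dr\big|$, and Grönwall's inequality gives $e=0$ on both sides of $s_0$. ∎

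Let $\varphi_k(s,y)$ denote the solution of $\dot x=f_k(s,x)$ with $x(0)=y$, and let
$$K_k=\{y\in\mathcal D:\varphi_k(s,y)\in\mathcal D\text{ for all }s\ge0\}.$$
A solution starting in the compact set $\mathcal D$ either leaves it or exists in it for all $s\geq0$. By continuous dependence, leaving $\mathcal D$ is an open condition on $y$. Hence $K_k$ is compact, and $\varphi_k$ is continuous on $[0,\infty)\times K_k$.

On any interval $[0,S)$, the function $\varphi_k(\cdot,y)$ solves (1) for the signal with $\sigma\equiv k$ and $\tau_l=lS$. So for $y\in K_k$, Assumption 6 applies to it at every $s\ge0$.

**Lemma 14.** *Let $y\in K_k$, $h>0$ and $z=\varphi_k(h,y)$, and suppose $M(z)=M(y)$. Let $p=z_i$, where $i$ is an agent of a term that is active at $z$. Then $C=\{j:z_j=p\}$ is autonomous in $\mathcal G_k$, and along $\varphi_k(s,y)$ every agent of $C$ is at $p$ for all $s\ge0$.*

*Proof.* Let $j\in C$. Replacing $i$ by $j$ in the given term produces a term that contains $j$ and is active at $z$. Its value $u(s)$ along the solution is differentiable, and
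$$u(s)\le M(\varphi_k(s,y))\le M(y)=u(h)\qquad\text{for all } s\ge0 .$$
So $h$ is an interior maximum point, and $u'(h)=0$. By Assumption 6 (2), $\mathcal N_j^k\subset C$ and $f_{k,j}(s,z)=0$ for all $s$. As $j\in C$ was arbitrary, $C$ is autonomous and Lemma 13 applies. ∎

Now fix $\sigma$ as in Theorem 8, and put
$$B=\lceil T^\sigma/\tau_D\rceil,\qquad N=nB .$$
Any $B$ consecutive switching intervals cover a window of length $T^\sigma$. The union of their graphs therefore has a root, and in Case I every node is a root.

A *chain* is a sequence $(k_l,h_l,y^l)_{l=0}^N$ in which $k_0,\dots,k_N$ occur as consecutive modes of $\sigma$, and
$$h_l\in[\tau_D,\tau_U],\qquad y^l\in K_{k_l},\qquad y^{l+1}=\varphi_{k_l}(h_l,y^l)\quad(l<N).$$
The $h_l$ need not be the actual dwell times of $\sigma$. There are finitely many words $k_0,\dots,k_N$. For each of them, the chains form a closed subset of $\prod_l\big([\tau_D,\tau_U]\times K_{k_l}\big)$. Thus the set of chains is compact. Along any chain, $M(y^l)$ is nonincreasing.

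**Lemma 15.** *If a chain satisfies $M(y^N)=M(y^0)$, then $\varphi_{k_0}(s,y^0)\in\mathcal A$ for all $s\ge0$.*

*Proof.* All the values $M(y^l)$ are equal. Choose a term that is active at $y^N$, and let $P$ be the set of the one or two positions of its agents in $y^N$. For $p\in P$, put $C_l(p)=\{j:y^l_j=p\}$. We claim that for all $l<N$ and $p\in P$,
$$C_{l+1}(p)\subset C_l(p),\qquad C_{l+1}(p)\text{ is autonomous in }\mathcal G_{k_l}. \tag{4}$$
For $l=N-1$ this is Lemma 14. The inclusion shows that the agents of the chosen term have the same positions in $y^{N-1}$, so the term is active there too. Repeating the argument gives (4) for $l=N-2,\dots,0$.

The integers $\nu_l=\sum_{p\in P}|C_l(p)|$ lie in $\{1,\dots,n\}$ and are nonincreasing in $l$. Among the $n+1$ numbers $\nu_0,\nu_B,\dots,\nu_{nB}$, two consecutive ones are therefore equal, say $\nu_a=\nu_{a+B}$. By (4), for each $p\in P$ the nonempty set
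$$C_a(p)=C_{a+1}(p)=\dots=C_{a+B}(p)$$
is autonomous in $\mathcal G_{k_a},\dots,\mathcal G_{k_{a+B-1}}$. Hence it contains every root of their union.

In Case I, this says that $C_{a+B}(p)=\mathcal V$. In Case II, a root is located at every point of $P$, so $P$ is a single point $p$. Then $M(y^{a+B})=W(p,p)=0$, and again $C_{a+B}(p)=\mathcal V$.

In both cases (4) gives $C_1(p)=\mathcal V$. By Lemma 14 applied to the first step, $\varphi_{k_0}(s,y^0)=(p,\dots,p)$ for all $s\ge0$. ∎

*Proof of Theorem 8.* Consider the pairs consisting of a chain and a time $s\in[0,\tau_U]$ such that $d(\varphi_{k_0}(s,y^0))\ge\eta$. They form a compact set. By Lemma 15, the continuous function $M(y^0)-M(y^N)$ is positive on this set, so it is bounded below there by some $\delta>0$. If the set is empty, take $\delta=1$.

Let $x_0\in\mathcal D^*$, and number the switching times so that $\tau_{-1}<t_0\le\tau_0$. For $l\ge0$ we have $x(\tau_l)\in K_{\sigma(\tau_l)}$. Indeed, postponing all switching times after $\tau_l$ by an arbitrary common amount gives a signal in $\mathcal S_D$, and under this signal the solution from $x_0$ stays in $\mathcal D$. Consequently, any $N+1$ consecutive triples $\big(\sigma(\tau_l),\,\tau_{l+1}-\tau_l,\,x(\tau_l)\big)$ with $l\ge0$ form a chain.

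Write $M_l=M(x(\tau_l))$ and $\Delta=\max_{\mathcal D}M-\min_{\mathcal D}M$. For $l\ge0$, the difference $M_l-M_{l+N}$ is nonnegative. It is at least $\delta$ if $d(x(t))\ge\eta$ somewhere in $[\tau_l,\tau_{l+1})$. On the other hand, for every $R\ge1$,
$$\sum_{l=0}^{R-1}(M_l-M_{l+N})=\sum_{l=0}^{N-1}(M_l-M_{l+R})\le N\Delta .$$
So there are at most $N\Delta/\delta$ such intervals. Allowing also for $[\tau_{-1},\tau_0)$, we may take $J(\eta)=1+\lfloor N\Delta/\delta\rfloor$. ∎

*Proof of Theorem 9.* By Theorem 8, for each $\eta>0$ the set of times at which $d(x(t))\ge\eta$ is bounded. Hence $d(x(t))\to0$. Moreover, the interval $[t_0,t_0+J(\eta)\tau_U]$ meets at least $J(\eta)+1$ switching intervals, so
$$d(x(t))<\eta\quad\text{for some } t\in[t_0,t_0+J(\eta)\tau_U]. \tag{5}$$
This is the second requirement of Definition 4 (1). ∎

*Proof of Theorem 10.* **If:** The functions $M$ and $d$ are continuous and nonnegative on the compact set $\mathcal D$, and they have the same zeros. Given $\epsilon>0$, we can therefore choose first $\mu>0$ and then $\eta>0$ such that, for $x\in\mathcal D$,
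$$d(x)\le\eta\ \Longrightarrow\ M(x)<\mu\ \Longrightarrow\ d(x)<\epsilon .$$
Since $M(x(t))$ is nonincreasing, a solution that once has $d\le\eta$ has $d<\epsilon$ from then on. Theorem 8 gives (5) in Case II as well. Thus Definition 4 (2) holds with this $\eta$ and $T=J(\eta)\tau_U$.

**Only if:** We use the standard argument with two autonomous sets, as in [3,4,11]. Let $p,q$ be as in (3). At the states $(p,\dots,p)$ and $(q,\dots,q)$ of $\mathcal D^*$, every term is zero and hence active. Since $W\geq0$, no term has a negative right derivative there. By Assumption 6 (2), every $f_k(s,\cdot)$ vanishes at these two states.

Take $T$ from Definition 4 (2) for $\epsilon=\|p-q\|/2$. Suppose that the union graph over some window $[t_0,t_0+T)$ has no root. In this graph, choose a minimal nonempty autonomous set $C$ and a node $r\in C$. The set $C'$ of nodes not reachable from $r$ is nonempty and autonomous. The set $C\cap C'$ is autonomous and does not contain $r$, so it is empty by minimality.

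At time $t_0$, place the agents of $C$ at $p$ and all others at $q$. By (3), this state is in $\mathcal D^*$. Apply Lemma 13 on the successive switching intervals, with $z=(p,\dots,p)$ for $C$ and $z=(q,\dots,q)$ for $C'$. It shows that $C$ stays at $p$ and $C'$ stays at $q$ up to time $t_0+T$. Hence $d(x(t_0+T))\ge\|p-q\|/2$, contrary to the choice of $T$. So every window of length $T$ has a quasi-strongly connected union graph. ∎

*Proof of Corollary 12.* Divide each switching interval into pieces with lengths in $[\tau_D,2\tau_D]$, keeping its mode. The new signal is in $\mathcal S_{D,U}$ and has the same graphs. Since the modes do not depend on $s$, it also has the same solutions. ∎
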